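\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Age of Gossip Under Adaptive Timestomping in Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully connected gossip network of $n$ nodes in which an adversary rewrites the timestamps of the gossip packets entering and leaving one node. This node stores a single packet, must accept updates from the source, and cannot use future timestamps. When the source and every node transmit at total rate $\lambda$, the strongest known attack, which is oblivious, raises the expected age to about $n/(2\lambda)$. We show that an adversary that reads the timestamps arriving at its node can raise the age to $(C+o(1))n^{(5-\sqrt5)/2}/\lambda\approx0.566\,n^{1.382}/\lambda$, where $C$ has a closed form. The network is then polynomially staler than it would be without gossip. We prove that both the exponent and the constant are optimal, even among adversaries that know all packet contents and all future transmissions. We extend these results to any fixed source rate and to proportionally slower links at the infected node. Finally, we show that a blind adversary, which sees only the times of the transmissions at its node and sets each timestamp to zero or to the current time, cannot push the age beyond $O(n\log\log n)$, whatever memory it has.
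\end{abstract}

\section{Introduction}

In timely gossip, a source sends updates to a set of nodes, and the nodes forward these updates to each other at random times. A receiver keeps whichever packet carries the later timestamp. The rule needs no coordination, but it relies on the timestamps being true. A compromised node can exploit this by putting a recent timestamp on an old packet, which is known as \emph{timestomping}. The damage is measured by the age of information, that is, the time since the packet stored at a node was really generated.

Without an adversary, a fully connected network of $n$ nodes has age of order $\log n$, whereas nodes that rely on the source alone have age of order $n$ \cite{YatesTimely,YatesAge}. General topologies are treated through first passage percolation in \cite{MM}, and \cite{Survey} surveys the area. Kaswan and Ulukus \cite{KU22} introduced timestomping into this model. Their adversary controls one node and sets each timestamp to $0$ or to the current time according to independent coin tosses. Its best choice is to refuse all incoming gossip and to make every outgoing packet look current, which gives age about $n/(2\lambda)$. The journal version \cite{KU24} proves the optimality of this choice within the coin-tossing family and also treats the unidirectional ring. A better informed adversary is studied in \cite{BKU} for a two-hop cache system without gossip. For gossip networks, \cite[Sec.~V]{KU23} asks about adversaries that choose their actions intelligently, and about timestamps other than the two extremes. To our knowledge, neither a superlinear attack nor an upper bound for such adversaries was known.

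What limits the attack of \cite{KU22} is that the source overwrites the stale packet at the infected node once every $n/\lambda$ time units on average. At that moment, however, copies of the stale packet are typically still in circulation, and they carry timestamps that the adversary itself has forged. The adversary can therefore wait until one of these timestamps comes back, accept that packet, and resume. We call this \emph{recapture}. The stale packet disappears only if the network erases all its copies before any of them is sent to the infected node.

In this paper, we show that in the model of \cite{KU22} recapture fails with probability of order $n^{-(3-\sqrt5)/2}$. From this we find that the largest long-term expected age that timestomping at one node can cause at another node is
\begin{align}\label{eq:headline}
(1+o(1))\,\frac{\Gamma\big(\frac{3+\sqrt5}{2}\big)^5}{4\sqrt5\;\Gamma(\sqrt5)^2}\cdot\frac{n^{(5-\sqrt5)/2}}{\lambda}.
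\end{align}
The attack that attains \eqref{eq:headline} uses the same two timestamps as in \cite{KU22}. Its only new abilities are to read the timestamps at its own node and to remember past events there. The matching upper bound allows any timestamp up to the current time and complete knowledge of the network. We also show that memory alone does not change the exponent: a blind adversary, defined in Section~\ref{sec:blind}, is limited to age $O(n\log\log n)$.

\section{System Model and Pathwise Characterization}

The network consists of a source (node $0$), $m=n-1$ \emph{regular} nodes $1,\dots,m$, and an \emph{infected} node $n$. Node $i$ transmits to node $j\neq i$ at the points of a Poisson process of rate $\lambda_{ij}$, independently over links. The source has $\lambda_{0j}=\sigma\lambda/n$ for all $j$, and for regular $i,j$,
\begin{align}
\lambda_{ij}=\frac{\lambda}{m},\qquad \lambda_{nj}=\frac{\alpha\lambda}{m},\qquad \lambda_{in}=\frac{\beta\lambda}{m}.
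\end{align}
Here $\sigma>0$ and $\alpha,\beta\in(0,1]$ are fixed, and implied constants may depend on them. The network of \cite{KU22} is the case $\sigma=\alpha=\beta=1$. Almost surely, no two transmissions are simultaneous. In all proofs we rescale time so that $\lambda=1$, and we write
\begin{align}
s=\frac{\sigma m}{n},\qquad \theta=s+\alpha,\qquad \eta=\frac{\log^3n}{n}.
\end{align}

Each node stores one packet. Let $U_j(t)$ be the timestamp marked on the packet at node $j$, and let $X_j(t)$ be its true age. Initially $U_j(0)=X_j(0)=0$. The source sends newly generated packets with true timestamps, and every node accepts them, including node $n$. We call a source update of node $n$ a \emph{refresh}. A gossip packet is accepted if and only if its timestamp is strictly larger than the stored one.

Whenever a gossip packet enters or leaves node $n$ at time $t$, the \emph{adversary} replaces its timestamp by a value of its choice in $[0,t]$. The value $t$ forces acceptance and the value $0$ forces rejection. The adversary cannot alter the content of a packet or keep a second packet. Its choices may depend on anything, including the future of the Poisson processes.

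A transmission from node $0$ or node $n$ to a regular node is an \emph{injection}. It \emph{reaches} $(j,t)$ if a possibly empty chain of later transmissions between regular nodes, at increasing times up to $t$, leads from its receiver to $j$. In that case $U_j(t)$ is at least the injected timestamp. An interval is \emph{flushed} if, at its end, every regular node has been reached by a source injection made during the interval. The number of nodes so reached moves from $k$ to $k+1$ at rate $(m-k)(k+s)/m$, so it hits $m$ in expected time $O(\log n)$. An interval of twice this length is flushed with probability at least $1/2$, and an interval containing a flushed interval is flushed. We can therefore fix an integer $T=O(\log n)$ such that
\begin{align}\label{eq:flush}
\PP(\text{a given interval of length $T$ is not flushed})\le n^{-2}.
\end{align}

Fix a time $\tau\ge0$. Call a packet \emph{stale} if it was generated at or before $\tau$, and \emph{fresh} otherwise. A node is stale or fresh according to its packet. Policy $\mathcal P_\tau$ acts as follows at times $t>\tau$:
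\begin{quote}
Give timestamp $t$ to every stale gossip packet entering or leaving node $n$, and timestamp $0$ to every fresh one.
\end{quote}
Under this policy, fresh packets at regular nodes carry their true timestamps. Hence, a packet at a regular node is stale if and only if its timestamp is at most $\tau$ or equals a time at which node $n$ has sent a stale packet since $\tau$. Node $n$ itself is stale at time $\tau$, becomes fresh at each refresh, and becomes stale when it accepts gossip. Thus, the adversary can run $\mathcal P_\tau$ by reading the timestamps at its own node and keeping a list of the ones it has forged.

\begin{lemma}\label{lem:dom}
Fix the transmissions after $\tau$. Compare a run under an arbitrary adversary with a run that uses $\mathcal P_\tau$ after $\tau$, where the two runs may have different pasts. At every $t\ge\tau$, each node that is stale in the first run is stale in the second.
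\end{lemma}

\begin{IEEEproof}
For regular $j$, consider the injections in $(\tau,t]$ that reach $(j,t)$. Let $F_j(t)$ be the time of the latest one made by the source, and $S_j(t)$ the time of the latest one that carries a stale packet. Each equals $\tau$ if there is no such injection. Note that $F_j(t)$ is the same in both runs.

Under any adversary, if $j$ is stale at $t$, then $S_j(t)\ge F_j(t)$. This is clear if $F_j(t)=\tau$. Otherwise $U_j(t)\ge F_j(t)>\tau$, and a stale packet with this timestamp was last injected by node $n$, at a time no earlier than $U_j(t)$.

Under $\mathcal P_\tau$ the converse also holds. If $j$ is fresh, its packet came from a source injection, so $\tau<U_j(t)\le F_j(t)$. Also $S_j(t)\le U_j(t)$. Since transmission times are distinct, $S_j(t)<F_j(t)$.

Now use induction over the transmissions. All nodes are stale at $\tau$. If the claim has held so far, then after the next transmission $S_j$ is no larger in the first run than in the second, which gives the claim for regular nodes. A refresh makes node $n$ fresh in both runs. After any other transmission, node $n$ is stale in the first run only if it was already stale or has just been sent a stale packet. In either case it is stale in the second run.
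\end{IEEEproof}

Applying the lemma to two runs of $\mathcal P_\tau$ shows that under this policy the set of stale nodes depends only on the transmissions after $\tau$. Let $\psi(x)$ be the probability that a given regular node is stale at time $\tau+x$ under $\mathcal P_\tau$. It depends neither on $\tau$ nor on the node. Taking $\tau=t-x$ gives $\PP(X_j(t)\ge x)\le\psi(x)$ for $0\le x\le t$. Hence, for every adversary, every regular $j$ and every $t$,
\begin{align}\label{eq:upper}
\E[X_j(t)]\le\int_0^\infty\psi(x)\,dx.
\end{align}

\section{Age Scaling Under an Adaptive Adversary}

Let $\gamma<\gamma'$ be the roots of
\begin{align}\label{eq:quad}
x^2-(\sigma+\alpha+\beta)x+\alpha\beta=0,
\end{align}
and let $\delta=\gamma'-\gamma$. The left side is positive at $0$ and negative at $\alpha$ and $\beta$, so $0<\gamma<\min\{\alpha,\beta\}\le1$. Define
\begin{align}\label{eq:consts}
c_1=\frac{\Gamma(\sigma+\alpha)\Gamma(\sigma+\beta)\Gamma(\delta)}{\Gamma(\sigma+\alpha-\gamma)\Gamma(\sigma+\beta-\gamma)\Gamma(\gamma')},\qquad
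c_2=\frac{\Gamma(1+\delta)\Gamma(1+\sigma+\alpha)}{\Gamma(1+\gamma')\Gamma(1+\sigma+\alpha-\gamma)},\qquad
C=\frac{\alpha}{\sigma(\sigma+\alpha)c_1c_2}.
\end{align}

\begin{theorem}\label{thm:main}
Fix $\sigma>0$ and $\alpha,\beta\in(0,1]$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly over all adversaries, regular nodes $j$ and times $t$,
\[
\E[X_j(t)]\le(C+o(1))\frac{n^{1+\gamma}}{\lambda}.
\]
\item[(b)] There is a deterministic causal adversary, which observes only the transmissions at node $n$ and their timestamps and uses only the timestamps $0$ and $t$, such that every regular node $j$ has
\[
\liminf_{t\to\infty}\E[X_j(t)]\ge(C-o(1))\frac{n^{1+\gamma}}{\lambda}.
\]
\end{enumerate}
\end{theorem}

For $\sigma=\alpha=\beta=1$ we have $\gamma=(3-\sqrt5)/2$, $\delta=\sqrt5$ and $\gamma'=3-\gamma=(2-\gamma)^2$. The identity $\Gamma(x+1)=x\Gamma(x)$ then turns the theorem into \eqref{eq:headline}.

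To prove the theorem, we analyze $\mathcal P_0$. List the regular nodes in decreasing order of timestamp, and set $w_k=1$ if the $k$th node is stale and $w_k=0$ otherwise. Nodes with equal timestamps have the same status, so the \emph{profile} $w\in\{0,1\}^m$ is well defined. We first study the profile in the two possible states of the infected node.

\subsection{Case 1: The Infected Node Is Fresh}

In this case no packet from node $n$ is accepted, and the adversary waits for a stale packet. The probability that it waits in vain has an exact product form. Let
\begin{align}
a_k=k-1+s,\qquad z_k=\frac{a_k}{a_k+\beta},\qquad h_j(w)=\prod_{k=1}^jz_k^{w_k},\qquad h=h_m.
\end{align}

\begin{lemma}\label{lem:escape}
If node $n$ is fresh and the profile is $w$, then the probability that node $n$ is never again sent a stale packet equals $h(w)$.
\end{lemma}

\begin{IEEEproof}
Put $w_0=0$. For $0\le i<j\le m$, obtain $w^{ij}$ from $w$ by deleting letter $j$ and inserting a copy of $w_i$ right after position $i$. While node $n$ is fresh, the move $w\to w^{ij}$ occurs at rate $\mu_i/m$, where $\mu_0=s$ and $\mu_i=1$ for $i\ge1$. If positions $i$ and $j$ have equal timestamps, then $w^{ij}=w$, as required. Stale packets are sent to node $n$ at rate $\beta\sum_jw_j/m$.

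Note that $(a_k+\beta b)z_k^b=a_k$ for $b\in\{0,1\}$. We claim that
\begin{align}\label{eq:H}
H_j:=\sum_{i<j}\mu_ih_j(w^{ij})=a_jh_{j-1}(w)=(a_j+\beta w_j)h_j(w).
\end{align}
For $j=1$ all sides equal $s$. For $i<j$, the first $j+1$ letters of $w^{i,j+1}$ are the first $j$ letters of $w^{ij}$ followed by $w_j$. For $i=j$ they are $w_1,\dots,w_j,w_j$. By induction,
\[
H_{j+1}=\big(H_j+h_j(w)\big)z_{j+1}^{w_j}=(a_{j+1}+\beta w_j)z_{j+1}^{w_j}h_j(w)=a_{j+1}h_j(w),
\]
which proves \eqref{eq:H}. The words $w^{ij}$ and $w$ agree after position $j$, and $\sum_{i<j}\mu_i=a_j$. Therefore,
\[
\sum_{i<j}\mu_i\big(h(w^{ij})-h(w)\big)=\beta w_jh(w).
\]
Summing over $j$ shows that $h(w(t))$, multiplied by the indicator that node $n$ has not yet been sent a stale packet, is a bounded martingale. If no such packet is ever sent, the profile eventually becomes all zeros, where $h=1$. Taking expectations as $t\to\infty$ proves the lemma.
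\end{IEEEproof}

\subsection{Case 2: The Infected Node Is Stale}

In this case the source and node $n$ both inject packets with current timestamps. The timestamps then evolve as in a push version of Aldous's Fashionista model \cite{Aldous}, whose large-$n$ limit is described there by logistic curves and a Poisson process. Since recapture fails only with polynomially small probability, we need a description with an explicit error bound.

Define a random word $W\in\{0,1\}^m$ as follows. For $k=1,\dots,m-1$, independently place a cut after position $k$ with probability $x_k/(1+x_k)$, where
\begin{align}
x_k=\frac{m\theta}{k(m-k)}.
\end{align}
Independently fill each resulting block with ones with probability $\alpha/\theta$, and with zeros otherwise.

\begin{lemma}\label{lem:profile}
Condition on all refresh times and on the history up to a time $u$. If node $n$ is stale at $u$ and there is no refresh in $(u,u+T)$, then the profile at time $u+T$ is within $O(\eta)$ of $W$ in total variation, uniformly in the conditioning.
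\end{lemma}

\begin{IEEEproof}
Group the ranked regular nodes into blocks of equal timestamp. The set of cuts between blocks is a Markov chain, whose generator we denote by $Q$. With all rates multiplied by $m$, each node moves to each earlier block at a rate equal to the size of that block, and starts a new first block at rate $\theta$. Empty blocks are removed. Let $\pi(A)\propto\prod_{k\in A}x_k$ be the law of the cuts of $W$. We first show that $\pi$ is nearly stationary:
\begin{align}\label{eq:near}
m\,|(\pi Q)(A)|\le(1+\theta)|A|^2\pi(A).
\end{align}

Let $A=\{k_1<\dots<k_r\}$, $k_0=0$ and $k_{r+1}=m$. Block $l\in\{0,\dots,r\}$ has size $d_l=k_{l+1}-k_l$. We measure probability flows in units of $\pi(A)/m$, and count moves from $A$ to itself as both inflow and outflow. The outflow is $m\theta+\sum_{i=1}^rk_id_i$.

A move into $A$ brings one node to some block $l$ of $A$. For some $i>l$, that node either
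\begin{enumerate}
\item[(i)] formed a singleton block right after block $i-1$, where $i\le r+1$; or
\item[(ii)] belonged to block $i$, where $i\le r$.
\end{enumerate}
In both cases the previous state had boundaries $k_{l+1}-1,\dots,k_i-1$ in place of $k_{l+1},\dots,k_i$, and in case (i) it also had the boundary $k_i$. The rates are $d_l-1$ and $(d_l-1)(d_i+1)$, respectively. The one exception is $l=0$, $d_0=1$. There the move is an injection, the boundary $k_1-1=0$ has no weight, and $\theta$ replaces $d_0-1$. This is covered by always reading $(d_0-1)x_{k_1-1}$ as $m\theta/(m-k_1+1)$. For given $i$, the inflow of type (i) is thus
\[
I_i=\sum_{l<i}(d_l-1)\frac{\prod_{v=l+1}^{i}x_{k_v-1}}{\prod_{v=l+1}^{i-1}x_{k_v}},
\]
and the inflow of type (ii) is $(d_i+1)I_i/x_{k_i}$. We have $I_1=m\theta/(m-k_1+1)$ and $I_{i+1}=(I_i/x_{k_i}+d_i-1)x_{k_{i+1}-1}$.

Set $\xi_1=0$ and define recursively
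\[
g_i=1+(m-k_i)\xi_i,\qquad \chi_i=\frac{g_i}{m-k_i+1},\qquad \xi_{i+1}=\frac{k_i\chi_i}{k_{i+1}-1}.
\]
Induction on $i$ gives
\begin{align}\label{eq:I}
I_i=\frac{m\theta(1-\xi_i)}{m-k_i+1}=m\theta(\chi_i-\xi_i)\quad(i\le r+1),\qquad \frac{I_i}{x_{k_i}}=k_i(1-\chi_i)\quad(i\le r).
\end{align}
Also $g_1=g_{r+1}=\chi_{r+1}=1$. Since $0\le\xi_{i+1}\le\chi_i$, we have $g_{i+1}\le1+g_i$, and so $1\le g_i\le i$.

By \eqref{eq:I}, the total inflow of type (i) is $m\theta+m\theta\sum_{i=1}^r(\chi_i-\xi_{i+1})$, where
\[
0\le\chi_i-\xi_{i+1}\le\chi_i\Big(1-\frac{k_i}{m}\Big)\le\frac{g_i}{m}\le\frac im.
\]
It therefore differs from $m\theta$ by at most $\theta r^2$. For type (ii), writing $d_i+1=(m-k_i+1)-(m-k_{i+1})$ gives
\[
(d_i+1)\frac{I_i}{x_{k_i}}-k_id_i=k_i\big(1-(d_i+1)\chi_i\big)=(k_{i+1}-1)(g_{i+1}-1)-k_i(g_i-1).
\]
The sum over $1\le i\le r$ equals $-\sum_{i=1}^r(g_i-1)$, which has absolute value at most $r^2$. This proves \eqref{eq:near}.

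Under $\pi$, $|A|$ is a sum of independent Bernoulli variables with total mean at most $\sum_kx_k=O(\log n)$. Hence $\|\pi Q\|_1=O(\log^2n/n)$, and
\[
\|\pi e^{TQ}-\pi\|_1\le T\|\pi Q\|_1=O(\eta).
\]

Finally, generate the injections in $(u,u+T)$ at rate $\theta/m$ per regular node, and afterwards mark each one independently as stale with probability $\alpha/\theta$. The event that every regular node is reached by one of them does not depend on the marks, and by \eqref{eq:flush} it has probability at least $1-n^{-2}$. On this event the final blocks do not depend on the state at time $u$, so they agree with those of a chain started from $\pi$ and driven by the same transmissions. Moreover, distinct blocks stem from distinct injections, so their marks are independent. The lemma follows.
\end{IEEEproof}

\subsection{Probability That Recapture Fails}

The two cases lead to the quantity $\epsilon_n=\E[h(W)]$. Informally, on the scale $\log k$ the letters $W_k$ form a two-state Markov chain, and $h$ kills this chain at rate $\beta$ in state $1$. The decay rate of the killed chain is $\gamma$. The next lemma makes this precise and finds the constant. We use Gauss's formula \cite[Thm.~2.2.2]{AAR}: if $c>0$ and $c>a+b$, then
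\begin{align}\label{eq:gauss}
\lim_{y\uparrow1}{}_2F_1(a,b;c;y)=\frac{\Gamma(c)\Gamma(c-a-b)}{\Gamma(c-a)\Gamma(c-b)}.
\end{align}

\begin{lemma}\label{lem:eps}
$\epsilon_n=(c_1c_2+o(1))n^{-\gamma}$.
\end{lemma}

\begin{IEEEproof}
Let $\bu_k$ be the row vector with entries $\E[h_k(W);W_k=b]$ for $b=0,1$, and let $\one=(1,1)^\top$. Then $\epsilon_n=\bu_m\one$ and
\[
\bu_{k+1}=\bu_kM_k,\qquad M_k=\frac{I+x_k\one\nu}{1+x_k}\begin{pmatrix}1&0\\0&z_{k+1}\end{pmatrix},\qquad\nu=\frac{(s,\alpha)}{\theta}.
\]
Put
\[
G=\begin{pmatrix}\alpha&-\alpha\\-\sigma&\sigma\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&\beta\end{pmatrix}.
\]
The matrix $G+D$ has eigenvalues $\gamma,\gamma'$, with left eigenvectors $\ell=(1-\gamma/\beta,\gamma/\beta)$ and $\ell'=(1-\gamma'/\beta,\gamma'/\beta)$.

\emph{Step 1: small ranks.} For $k\le m/2$ we have $M_k=I-(G+D)/k+O(k^{-2}+m^{-1})$. Write $k^\gamma\bu_k=p_k\ell+q_k\ell'$. Then $p_{k+1}=p_k$ and $q_{k+1}=(1-\delta/k)q_k$, each up to an error $O(k^{-2}+m^{-1})(|p_k|+|q_k|)$. The error factors have a bounded sum over $k\le m/2$, so $p_k$ and $q_k$ are uniformly bounded. It follows that for $\delta\le K\le k\le m/2$,
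\begin{align}\label{eq:pq}
|p_k-p_K|=O\Big(\frac1K+\frac km\Big),\qquad |q_k|=O\Big(\Big(\frac Kk\Big)^{\delta}+\frac1K+\frac km\Big).
\end{align}
For fixed $k$, $\bu_k$ has a limit $\bar\bu_k$ as $m\to\infty$. By \eqref{eq:pq}, $k^\gamma\bar\bu_k\to c\ell$ for some constant $c$. Now take $k=\lfloor\rho m\rfloor$ in \eqref{eq:pq} with fixed $0<\rho<1/2$, and let $m\to\infty$ and then $K\to\infty$. This gives
\begin{align}\label{eq:match}
\limsup_{m\to\infty}\big\|m^\gamma\bu_{\lfloor\rho m\rfloor}-c\rho^{-\gamma}\ell\big\|_1=O(\rho^{1-\gamma}).
\end{align}

\emph{Step 2: $c=c_1$.} Let $e_k=\bar\bu_k\one$, and let $e_k^*$ be the second entry of $\bar\bu_k$, with $e_0=1$ and $e_0^*=0$. Write $b=\sigma+\beta$. For $k\ge0$, the limiting recursion reads
\[
e^*_{k+1}=\frac{k+\sigma}{k+b}\cdot\frac{ke^*_k+\alpha e_k}{k+\sigma+\alpha},\qquad e_k-e_{k+1}=\frac{\beta e^*_{k+1}}{k+\sigma}.
\]
Eliminating $e^*$ gives
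\begin{align}\label{eq:hahn}
(k+\sigma+\alpha)(k+b)(e_k-e_{k+1})=\alpha\beta e_k+k(k-1+\sigma)(e_{k-1}-e_k),
\end{align}
where the last term vanishes for $k=0$. This is the recurrence of the continuous dual Hahn polynomials, whose generating function is classical \cite[Sec.~9.3]{KLS}. We derive it for completeness. For $|y|<1$, with $(b)_k$ the rising factorial, let
\[
\Phi(y)=\sum_{k\ge0}\frac{(b)_k}{k!}e_ky^k,\qquad R(y)=b\Phi-(1-y)\Phi'=\sum_{k\ge0}\frac{(b)_{k+1}}{k!}(e_k-e_{k+1})y^k.
\]
Multiplying \eqref{eq:hahn} by $(b)_ky^k/k!$ and summing gives $y(1-y)R'+(\sigma+\alpha-\sigma y)R=\alpha\beta\Phi$. Substituting $\Phi=(1-y)^{\gamma-b}F$ and using \eqref{eq:quad} turns this into
\[
y(1-y)F''+\big[\sigma+\alpha-(2\gamma-\beta+1)y\big]F'-\gamma(\gamma-\beta)F=0.
\]
Since $F$ is analytic at $0$ with $F(0)=1$, we get $F(y)={}_2F_1(\gamma,\gamma-\beta;\sigma+\alpha;y)$. On the other hand, the coefficients of $\Phi$ are $(c+o(1))k^{b-\gamma-1}/\Gamma(b)$ with $b>\gamma$. Comparison with the binomial series for $(1-y)^{\gamma-b}$ shows that $F(y)\to c\,\Gamma(b-\gamma)/\Gamma(b)$ as $y\uparrow1$. By \eqref{eq:gauss}, $c=c_1$.

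\emph{Step 3: large ranks.} For $\lfloor\rho m\rfloor\le k\le(1-\rho)m$ and $y=k/m$,
\[
M_k=I-\frac1mB(y)+O_\rho(m^{-2}),\qquad B(y)=\frac{G}{y(1-y)}+\frac Dy.
\]
The product of these matrices is an Euler scheme, and it converges to the solution operator of $V'=-VB$ on $[\rho,1-\rho]$. With $f=V\one$ and $\vartheta=y\frac{d}{dy}$, this system is equivalent to
\[
V=\Big(f+\frac{\vartheta f}{\beta},-\frac{\vartheta f}{\beta}\Big),\qquad(\vartheta+\gamma)(\vartheta+\gamma')f=y\,\vartheta(\vartheta+\beta)f.
\]
Comparing coefficients shows that $f(y)=y^{-\gamma}\,{}_2F_1(-\gamma,\beta-\gamma;1+\delta;y)$ is a solution. For this solution, $V(\rho)=\rho^{-\gamma}\ell+O(\rho^{1-\gamma})$, and $f(y)\to c_2$ as $y\uparrow1$ by \eqref{eq:gauss}. The matrices $M_k$ are substochastic, so they do not increase the error in \eqref{eq:match}. Hence,
\[
\limsup_{m\to\infty}\big|m^\gamma\bu_{\lfloor(1-\rho)m\rfloor}\one-c_1f(1-\rho)\big|=O(\rho^{1-\gamma}).
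\]
The remaining positions multiply $\bu_k\one$ by a factor between $\prod_{k>(1-\rho)m}z_k=1-O(\rho)$ and $1$. Since $\gamma<1$, letting $\rho\to0$ completes the proof.
\end{IEEEproof}

\subsection{Lifetime of Stale Packets}

Divide a run of $\mathcal P_0$ into rounds. Set $t_0=0$, and let round $i$ end at the time $t_i$ that is $T$ time units after the first refresh following $t_{i-1}$. The round lengths are i.i.d.\ with mean $n/\sigma+T$. Round $i$ is \emph{won} if node $n$ is stale at $t_i$, \emph{lost} if no node is stale at $t_i$, and \emph{undecided} otherwise. Round $0$ counts as won, and all rounds after a lost round are lost. Let $J$ be the first round that is not won and $J'\ge J$ the first lost round. Define
\begin{align}
\zeta=t_J,\qquad\zeta'=t_{J'},\qquad L=\frac{n}{\sigma\epsilon_n},\qquad\psi_0(x)=\PP(\text{node $1$ is stale at $x$, and }\zeta>x).
\end{align}

\begin{lemma}\label{lem:life}
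Both $\zeta/L$ and $\zeta'/L$ converge in distribution to an exponential variable of mean $1$, and their means converge to $1$. For each fixed $y>0$, both $\psi(yL)$ and $\psi_0(yL)$ converge to $\frac{\alpha}{\sigma+\alpha}e^{-y}$.
\end{lemma}

\begin{IEEEproof}
Condition on the history up to $t_{i-1}$. With probability $1-O(T/n)$, the interval $(t_i-T,t_i]$ is flushed and contains no refresh. In that event, the round is won if node $n$ is sent a stale packet during the interval. Otherwise, it is lost, and node $n$ is never sent a stale packet again. Thus, from any state, the round is undecided with probability $O(\eta)$.

Suppose now that round $i-1$ was won. With probability $1-O(T/n)$, the next refresh comes more than $T$ time units after $t_{i-1}$. Lemma~\ref{lem:profile} then describes the profile at that refresh, and Lemma~\ref{lem:escape} applies from there on. Hence round $i$ is lost with probability $\epsilon_n+O(\eta)$ and won with probability $1-\epsilon_n+O(\eta)$.

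Let $p_i$ and $q_i$ be the probabilities that round $i$ is won and undecided, respectively. For a constant $K$,
\[
p_i+q_i\le(1-\epsilon_n+K\eta)p_{i-1}+q_{i-1},\qquad q_i\le K\eta(p_{i-1}+q_{i-1}).
\]
Adding these gives $p_i+2q_i\le(1-\epsilon_n+2K\eta)(p_{i-1}+2q_{i-1})$ for large $n$. Therefore, with $K$ large enough,
\begin{align}\label{eq:geom}
(1-\epsilon_n-K\eta)^i\le\PP(J>i)\le\PP(J'>i)\le(1-\epsilon_n+2K\eta)^i.
\end{align}
By Lemma~\ref{lem:eps} and $0<\gamma<1$, we have $\epsilon_n\to0$ and $\eta=o(\epsilon_n)$. So $\epsilon_nJ$ and $\epsilon_nJ'$ converge to a unit exponential, together with their means. Next, $t_i$ equals $iT$ plus $n/\sigma$ times a sum of $i$ independent unit exponentials. Since $J\to\infty$ in probability, the strong law of large numbers gives $\sigma t_J/(nJ)\to1$ in probability, and likewise for $J'$. Wald's identity gives the means. This proves the first statement.

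For the second, let $x=yL$, and let $\mathcal E$ be the event that $\zeta>x-T$ and there is no refresh in $[x-2T,x]$. Then $\PP(\mathcal E)\to e^{-y}$. On $\mathcal E$, the round in progress at time $x-T$ follows a won round, and its refresh comes after $x$. Hence node $n$ is stale at $x-T$, and $\zeta>x$. The event $\mathcal E$ is determined by the refresh times and the history up to $x-T$. By Lemma~\ref{lem:profile}, the expected fraction of stale regular nodes at time $x$, given $\mathcal E$, is $\alpha/\theta+O(\eta)$. By symmetry, this is also the conditional probability that node $1$ is stale. Finally, node $1$ can be stale at $x$ only if $\zeta'>x$, and $\PP(\{\zeta'>x\}\setminus\mathcal E)=\PP(\zeta'>x)-\PP(\mathcal E)\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} We have $\psi(yL)\le\PP(\zeta'>yL)$. By Lemma~\ref{lem:life}, the right side tends to $e^{-y}$, and its integral $\E[\zeta']/L$ tends to $1$. The generalized dominated convergence theorem and Lemma~\ref{lem:eps} give
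\[
\int_0^\infty\psi(x)\,dx=\Big(\frac{\alpha}{\sigma+\alpha}+o(1)\Big)L=(C+o(1))n^{1+\gamma}.
\]
Together with \eqref{eq:upper}, this proves (a).

\emph{Part (b).} The \emph{recapture attack} works in epochs, the first of which starts at time $0$. In an epoch starting at $\tau$, the adversary runs $\mathcal P_\tau$ and counts rounds from $\tau$. It starts the next epoch at the end of the first round that is not won. It can detect this, since it knows the status of node $n$.

By Lemma~\ref{lem:dom} and the strong Markov property of the Poisson processes, the evolutions of the stale sets in successive epochs are i.i.d., with lengths distributed as $\zeta$. A node that is stale $x$ time units into an epoch has age at least $x$. If $\mathcal U$ is the renewal measure of the epoch starting times, then
\[
\E[X_j(t)]\ge\int_{[0,t]}(t-u)\psi_0(t-u)\,\mathcal U(du).
\]
We use the key renewal theorem in the following form \cite[Ch.~VI]{Asmussen}. If $\zeta$ has a density and a finite mean, and $z$ is bounded, integrable and vanishes at infinity, then $\int_{[0,t]}z(t-u)\,\mathcal U(du)\to\int_0^\infty z(x)\,dx/\E[\zeta]$. Here $\zeta$ has a density because each $t_i$, $i\ge1$, has one. It has a finite second moment by \eqref{eq:geom}, so $z(x)=x\psi_0(x)\le x\PP(\zeta>x)$ qualifies. By Fatou's lemma and Lemma~\ref{lem:life},
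\[
\liminf_{t\to\infty}\E[X_j(t)]\ge\frac{L^2}{\E[\zeta]}\int_0^\infty y\,\psi_0(yL)\,dy\ge\Big(\frac{\alpha}{\sigma+\alpha}-o(1)\Big)L=(C-o(1))n^{1+\gamma}.
\]
This proves (b).\hfill$\blacksquare$

\section{Blind Attacks on the Fully Connected Network}\label{sec:blind}

The recapture attack both reads timestamps and has memory. We now ask whether memory would be enough. Call an adversary \emph{blind} if it uses only the timestamps $0$ and $t$, and its choices depend only on private randomness, the refresh times, the times at which gossip arrives at node $n$, and the times at which node $n$ transmits. Such an adversary sees neither the packets nor the identities of its partners. The adversaries of \cite{KU22,KU24} that capture a node are blind.

\begin{theorem}\label{thm:blind}
Fix $\sigma>0$ and $\alpha,\beta\in(0,1]$. Uniformly over blind adversaries, regular nodes $j$ and times $t$, we have $\E[X_j(t)]=O(n\log\log n)/\lambda$.
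\end{theorem}

\begin{IEEEproof}
Condition on all the information that the adversary may use. The gossip partners of node $n$ are then still independent and uniform, and the links not incident to $n$ are still Poisson. We trace the packet at $(j,t)$ backward in time, as in the set recursion of \cite{KU22} and the time reversal of \cite{MM}. The state of the trace is either node $n$, or a set $S$ of regular nodes, which stands for the packet with the largest timestamp in $S$. It starts at $\{j\}$ and evolves as follows.
\begin{itemize}
\item At a set $S$, a transmission into $S$ from another regular node adds the sender to $S$. A source injection into $S$ ends the trace. An injection into $S$ by node $n$ with the current timestamp moves the trace to node $n$.
\item At node $n$, a refresh ends the trace, and an accepted packet from node $i$ moves it to $\{i\}$.
\end{itemize}
The duration of the trace, stopped at time $0$, is $X_j(t)$.

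Cut $[0,t]$, starting from the right, into windows of length $n+T$ and a shorter remainder. Let $K=\lceil\log\log n\rceil$. Call a window \emph{good} if its last $n$ time units contain a refresh and, with $u$ the last such refresh, node $n$ makes no transmission in $[u-1,u]$ and at most $K$ in each interval $[u-i,u-i+1]$, $2\le i\le T$. A Poisson variable of mean $\alpha\le1$ exceeds $K$ with probability at most $1/K!$, and $T/K!\to0$. Hence, before conditioning, the windows are good independently and with probability bounded away from $0$.

We claim that a trace entering a good window ends there with conditional probability $\Omega(1/K)$. If it arrives at time $u$ in state $n$, it ends. If it arrives at a set, follow it until it ends, moves to node $n$, or arrives at time $u-T$. Let $P_0$ and $P_n$ be the probabilities of the first two outcomes. By \eqref{eq:flush}, $P_0+P_n\ge1-n^{-2}$. Let $\varphi(x)$ be the expected size of the set at time $u-x$, counted as zero once the trace has ended or moved to node $n$. Then $P_0=\frac\sigma n\int_0^T\varphi(x)\,dx$.

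A set of size $k$ grows at rate at most $k$, so $\varphi(x')\le e^{x'-x}\varphi(x)$ for $x\le x'$. Let $u-y_i$, with $1<y_i\le T$, be the transmission times of node $n$ in $[u-T,u]$. Every point lies in at most $2K$ of the intervals $[y_i-1,y_i]$. Therefore,
\[
P_n\le\frac1m\sum_i\varphi(y_i-)\le\frac em\sum_i\int_{y_i-1}^{y_i}\varphi(x)\,dx\le\frac{2eKn}{\sigma m}P_0.
\]
This gives $P_0=\Omega(1/K)$ and proves the claim. Averaging over the conditioning, the trace survives $i$ windows with probability at most $(1-c/K)^i$ for a constant $c>0$. Its expected duration is thus $O((n+T)K)$.
\end{IEEEproof}

\section{Numerical Values}

Table~\ref{tab} evaluates the exponent of Theorem~\ref{thm:main}. The values in this section come from the formulas above, not from simulation. A faster source or slower links into the infected node lower the exponent, but it stays above $1$ for all fixed positive parameters. For the network of \cite{KU22} with $n=10^4$ and $\lambda=1$, the leading term in \eqref{eq:headline} is about $1.9\times10^5$. In comparison, the age is about $5\times10^3$ under the attack of \cite{KU22}, and it is $10^4$ without gossip.

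\begin{table}[h]
\centering
\caption{Exponent of the worst-case age.}\label{tab}
\begin{tabular}{c|cccc}
$(\sigma,\alpha,\beta)$ & $(1,1,1)$ & $(0.1,1,1)$ & $(10,1,1)$ & $(1,1,0.1)$\\ \hline
$1+\gamma$ & $1.382$ & $1.730$ & $1.084$ & $1.049$
\end{tabular}
\end{table}

\section{Conclusion}

We determined, to leading order, the worst expected age that timestomping at one node can cause in a fully connected gossip network, when that node stores one packet, accepts source updates and uses no future timestamps. With the rates of \cite{KU22}, it is approximately $0.566\,n^{1.382}/\lambda$. It is attained by an adversary that recognizes its own forged timestamps and uses them to take stale packets back from the network. Further information and intermediate timestamps do not improve the leading term, while blind adversaries are limited to $O(n\log\log n)$. Our analysis does not cover other topologies or several cooperating infected nodes, and we do not claim that the factor $\log\log n$ is tight.

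\end{document}
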